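\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sharp limits on the efficiency of locally-balanced Metropolis--Hastings algorithms for symmetric product targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vogrinc, Livingstone and Zanella showed that a fixed, non-degenerate first order locally-balanced Metropolis--Hastings algorithm has, at best, expected squared jump distance of order $n^{-1/3}$ per coordinate on a smooth product target in dimension $n$. They then optimised the limiting constant. We instead optimise over all balancing functions and noise distributions at each $n$. For symmetric, strictly log-concave product targets whose gradient is unbounded and grows regularly, the optimum is asymptotic to $\kappa/G_n^2$. Here $G_n$ is the typical size of the largest coordinate of the gradient, and $\kappa=\max_u u^2/\cosh(u/2)\approx4.258$. The optimal acceptance rate tends to one, and the best warm-start mixing time of random mixtures of these algorithms has order $G_n^2$. For the standard Gaussian target the optimum is about $2.129/\log n$, and one smooth balancing function, independent of $n$, asymptotically achieves over $98\%$ of it. If the gradient is instead bounded, a member of the class tailored to the target never rejects, in any dimension. Symmetry is essential for short jumps: for a smooth asymmetric potential with positive second derivative, jumps below a fixed length contribute $O(n^{-1/3})$, uniformly over the class.
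\end{abstract}

\section{Introduction}

The cost of a Metropolis--Hastings algorithm in high dimensions is largely decided by how far each coordinate can move before proposals start to be rejected. Product targets are the standard setting in which to measure this. For a smooth product target on $\R^n$, the expected squared jump distance per coordinate has order $n^{-1}$ for the random walk Metropolis \cite{rgg} and $n^{-1/3}$ for the Metropolis-adjusted Langevin algorithm \cite{rr}. Better exponents can be bought with higher derivatives \cite{durmus} or with several gradient evaluations per proposal \cite{beskos}. There are also proposals that preserve a Gaussian distribution whose parameters are built into them \cite{cotter,titsias}.

First order locally-balanced proposals \cite{lz}, which grew out of \cite{zanella}, use only the gradient at the current point. A member of the class is specified by a balancing function and a noise distribution. The Langevin and Barker proposals are both members; see \cite{vu} for a recent review of the latter. Vogrinc, Livingstone and Zanella \cite{vlz} proved that the exponent $1/3$ and the optimal acceptance rate $0.574$ are shared by all fixed smooth members for which a certain constant $\theta$ is positive. The same acceptance rate appears in discrete spaces \cite{sun1}. The authors of \cite{vlz} also minimised $\theta$ over the class, allowing the choice to depend on the target, and were led to noise supported on three points. For Gaussian targets they found that $\theta$ can vanish. They did not determine the rate in that case, and knew of no other target with this property.

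These results take the limit in $n$ first and optimise afterwards. They leave open how good the best member of the class is in a given large dimension. They also leave open how far the Gaussian phenomenon goes, and what eventually stops it. Taylor expansions alone cannot settle these questions, because their remainders are not uniform over the class.

In this paper we answer them for a broad family of symmetric log-concave product targets. In Section \ref{sec:construction} we construct balancing functions for which the three point proposal satisfies detailed balance exactly on a large interval. For Gaussian targets this gives efficiency of order $1/\log n$ with a fixed balancing function. For targets with bounded gradient, including the hyperbolic example of \cite{vlz}, it gives an algorithm that never rejects. Section \ref{sec:sharp} contains the main result, Theorem \ref{thm:main}: when the gradient is unbounded and grows regularly, the construction is asymptotically optimal, constant included. The bound requires no smoothness or moment conditions on the competing algorithms. Section \ref{sec:mixing} gives the corresponding result for mixing times. Section \ref{sec:asym} shows that, for algorithms making short jumps, no asymmetric target with a smooth potential of positive curvature allows a better rate than $n^{-1/3}$. The longer proofs are in the appendices.

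Some ingredients are known. Nearest-neighbour jump processes that approximate diffusions, and their invariant densities, are studied in \cite{bv}. It is elementary that exponential jump rates preserve a discrete Gaussian distribution; see for example \cite[Section 1.1]{mv}. In discrete spaces, \cite{sun2} points out the benefit of using the holding probability of a jump process in place of normalising the weights. Our construction shows that this holding probability can be encoded in a balancing function and that, for symmetric targets, so can the whole discretisation error. Our bounds compare a proposal with its time reversal, as in \cite{vk}, but use the Hellinger distance in place of a central limit theorem.

\section{First order locally-balanced algorithms}

\subsection{General framework}

Throughout, $\pi=e^{-V}$ is a probability density on $\R$, where $V\in C^1(\R)$ is strictly convex and has its minimum at $0$. The target is $\pi_n=\pi^{\otimes n}$.

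A \emph{balancing function} is a Borel function $g:(0,\infty)\to[0,\infty)$ with $g(t)=tg(1/t)$. Equivalently, $g(e^u)=e^{u/2}H(u)$ for an even function $H$ \cite[Proposition 1]{vlz}. A \emph{design} is a pair $(g,\mu)$, where $\mu$ is a symmetric probability measure on $\R$ and
\[
Z(x)=\int g(e^{-zV'(x)})\,\mu(dz)\in(0,\infty)\qquad\text{for all }x.
\]
We absorb the step size into $\mu$. The coordinates are proposed independently from the kernel
\begin{equation}\label{eq:Q}
Q(x,x+dz)=k_{|z|}(x)\,e^{-zV'(x)/2}\mu(dz),\qquad k_r(x)=\frac{H(rV'(x))}{Z(x)}.
\end{equation}
Two features of \eqref{eq:Q} drive our bounds. First, $k_r(x)$ depends on $x$ only through $|V'(x)|$. Second, since $Q$ is Markov,
\begin{equation}\label{eq:budget}
\int_{(0,\infty)}2\cosh\{rV'(x)/2\}\,k_r(x)\,\mu(dr)\le1\qquad\text{for all }x.
\end{equation}

Let $\lambda$ be the image of $dx\,\mu(dz)$ under $(x,z)\mapsto(x,x+z)$. This measure is invariant under exchanging the two coordinates. With respect to it, $\pi(dx)Q(x,dy)$ has density $q(x,y)=\pi(x)k_{|y-x|}(x)e^{-(y-x)V'(x)/2}$. The Metropolis--Hastings acceptance probability \cite{tierney} is therefore
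\[
\alpha(x,y)=\min\Big\{1,\prod_{i=1}^n\frac{q(y_i,x_i)}{q(x_i,y_i)}\Big\}.
\]
With $X\sim\pi_n$ and $Y\sim Q^{\otimes n}(X,\cdot)$, the acceptance rate is $\E\alpha(X,Y)$. We study
\[
\cE_n(g,\mu)=\E\big[(Y_1-X_1)^2\alpha(X,Y)\big],\qquad \cE_n^*=\sup_{(g,\mu)}\cE_n(g,\mu),
\]
where the supremum is over all designs.

\subsection{Fixed designs}

We recall the results of \cite{vlz} for comparison, using the numbering of the arXiv version. Fix $g$ and the shape of $\mu$, and let the scale of $\mu$ tend to zero. Under their Assumption 1, and if their constant $\theta=\theta(V,g,\mu)$ is positive, their Theorem 3 states that the best limit of $n^{1/3}\cE_n$ is approximately $0.652\,\theta^{-2/3}$. Their Proposition 5 states that
\begin{equation}\label{eq:theta}
\theta^2\ge\frac1{144}\min_{c\in\R}\E_\pi\big[(V'''+2cV'V'')^2\big].
\end{equation}
Its proof shows that three point noise with a suitable value of $g''(1)$ attains a constant multiple of the right-hand side.

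\begin{remark}\label{rem:sech}
The Gaussian is not the only target for which $\theta$ can vanish. The right-hand side of \eqref{eq:theta} is zero exactly when $V''=a-c(V')^2$ for some constants $a$ and $c$. Here $a=V''(0)$ is positive, since $a=0$ would force $V'\equiv0$. Also $c\ge0$, since otherwise $V'$ blows up at a finite point. The case $c=0$ is Gaussian. The case $c>0$ gives $\pi(x)\propto\cosh(\sqrt{ac}\,x)^{-1/c}$, a family containing the logistic and hyperbolic secant distributions.
\end{remark}

\section{Proposals that satisfy detailed balance}\label{sec:construction}

\subsection{The construction}

For $r>0$, the flows across the edge $\{x,x+r\}$ in the two directions are
\begin{equation}\label{eq:ab}
a_r(x)=\pi(x)k_r(x)e^{-rV'(x)/2},\qquad b_r(x)=\pi(x+r)k_r(x+r)e^{rV'(x+r)/2}.
\end{equation}
That is, $a_r(x)=q(x,x+r)$ and $b_r(x)=q(x+r,x)$. They agree exactly when $k_r(x+r)=k_r(x)\exp\{e_r(x)\}$, where
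\[
e_r(x)=V(x+r)-V(x)-\frac r2\{V'(x)+V'(x+r)\}
\]
is the error of the trapezoidal rule. If $V\in C^3$, integration by parts gives
\begin{equation}\label{eq:peano}
e_r(x)=-\frac12\int_0^r t(r-t)V'''(x+t)\,dt.
\end{equation}
In that case we also write $W(x)=V''(0)+\int_0^x|V'''(t)|\,dt$ for $x\ge0$.

Let $s_r$ be the unique function that vanishes on $[-r/2,r/2)$ and satisfies $s_r(x+r)-s_r(x)=e_r(x)$ for all $x$. Then
\begin{equation}\label{eq:cond}
c_r(x):=\pi(x)e^{s_r(x)-rV'(x)/2}=\pi(x+r)e^{s_r(x+r)+rV'(x+r)/2}.
\end{equation}
Detailed balance therefore holds if $k_r=e^{s_r}$. This requires $s_r$ to be a function of $|V'|$, which is where symmetry enters.

\begin{lemma}\label{lem:s}
If $V$ is even, then $s_r$ is even and continuous, and $|s_r(x)|\le r|V'(x)|$. If in addition $V\in C^3$, then $|s_r(x)|\le r^2W(|x|)/4$.
\end{lemma}

\begin{proof}
Since $V$ is even, $e_r(-x-r)=-e_r(x)$. In particular $e_r(-r/2)=0$, so $s_r$ vanishes on the closed interval $[-r/2,r/2]$. It follows that $s_r$ is continuous. The function $x\mapsto s_r(-x)$ has the two properties that define $s_r$, so $s_r$ is even.

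For $x\ge r/2$ write $x=x_0+jr$ with $x_0\in[-r/2,r/2)$. Then $x_0\ge-x$ and $s_r(x)=\sum_{i=0}^{j-1}e_r(x_0+ir)$. Convexity gives $|e_r(y)|\le r\{V'(y+r)-V'(y)\}/2$, and \eqref{eq:peano} gives $|e_r(y)|\le(r^2/8)\int_y^{y+r}|V'''|$. Summing these proves the two bounds.
\end{proof}

For $h>0$ and $0<w<1/2$, let $\mu_{h,w}=(1-2w)\delta_0+w\delta_h+w\delta_{-h}$. This is the three point noise of \cite{vlz}, with $\sigma^2=2wh^2$ and $\mu_4=1/(2w)$ in their notation.

\begin{proposition}\label{prop:design}
Let $V$ be even, and let $I$ be either an interval $[-R,R]$ or the whole line. Suppose that $2we^{s_h}\cosh(hV'/2)<1$ on $I$. Then there is a positive balancing function $g$ with
\begin{equation}\label{eq:H}
H(hV'(x))=\frac{(1-2w)e^{s_h(x)}}{1-2we^{s_h(x)}\cosh\{hV'(x)/2\}},\qquad x\in I.
\end{equation}
For any such $g$, the design $(g,\mu_{h,w})$ satisfies
\begin{equation}\label{eq:moves}
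Q(x,\{x\pm h\})=we^{s_h(x)\mp hV'(x)/2},\qquad x\in I,
\end{equation}
and every proposed move from a point of $I^n$ to a point of $I^n$ is accepted.
\end{proposition}

\begin{proof}
The map $V'$ is odd and strictly increasing, and the right-hand side of \eqref{eq:H} is even in $x$ by Lemma \ref{lem:s}. So \eqref{eq:H} defines a positive, continuous, even function on $hV'(I)$ with $H(0)=1$. Extend it by a positive constant, chosen so that $H$ is continuous if $I$ is compact. For $x\in I$,
\[
Z(x)=1-2w+2wH(hV'(x))\cosh\{hV'(x)/2\}=\frac{1-2w}{1-2we^{s_h(x)}\cosh\{hV'(x)/2\}}.
\]
Hence $k_h=e^{s_h}$ on $I$, which gives \eqref{eq:moves}. By \eqref{eq:cond}, every factor in the acceptance ratio equals one.
\end{proof}

\subsection{Gaussian targets}

For quadratic $V$ we have $s_h=0$. The function $H$ in \eqref{eq:H} then depends neither on $h$ nor on the variance of the target.

\begin{corollary}\label{cor:gauss}
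Let $\pi$ be standard Gaussian, with distribution function $\Phi$. Fix $w,u>0$ with $2w\cosh(u/2)<1$, and let $g$ be any positive balancing function such that
\begin{equation}\label{eq:ggauss}
g(t)=\frac{(1-2w)\,t}{\sqrt t-w(1+t)}\qquad\text{for }|\log t|\le u.
\end{equation}
Then for all $n$ and $h$,
\[
\cE_n(g,\mu_{h,w})\ge2wh^2\{1-2n\Phi(h-u/h)\}.
\]
In particular, $h=u/(1+\sqrt{2\log n})$ gives $\cE_n\ge\{wu^2-o(1)\}/\log n$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:design} with $R=u/h$. With probability at least $1-2n\Phi(h-u/h)$, all $|X_i|$ are at most $R-h$. For such $X$ the proposal is accepted, and its first coordinate moves with probability at least $2w$. The last claim follows from $n\Phi(-\sqrt{2\log n})\to0$.
\end{proof}

Call a design \emph{smooth} if $\mu=\mu_{h,w}$ and $H$ is positive, infinitely differentiable and constant outside a compact set, with $H(0)=1$. A smooth design meets the conditions that Assumption 1 of \cite{vlz} places on the balancing function and the standardised noise. The design in Corollary \ref{cor:gauss} can be taken to be smooth.

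\begin{example}\label{ex:gauss}
Take $w=1/8$ and $u=4.1$, so that $g(t)=6t/(8\sqrt t-1-t)$ for $|\log t|\le4.1$. Then $wu^2>2.10$. For $n=10^6$ and $h=0.67$, Corollary \ref{cor:gauss} gives $\cE_n>0.10$. At this $n$, the asymptotic formula for the optimally tuned Langevin algorithm gives about $0.016$.
\end{example}

\subsection{Targets with bounded gradient}

With three point noise the chain stays on a lattice, so it must be randomised to be irreducible. By a \emph{randomised algorithm} we mean one that, at each iteration, draws a design from a fixed distribution independently of the past, and then makes one Metropolis--Hastings step with it. Its kernel is $\pi_n$-reversible, and its expected squared jump distance in the first coordinate is at most $\cE_n^*$.

\begin{theorem}\label{thm:bounded}
Let $V$ be even with $G=\sup|V'|<\infty$. For each $0<h\le1/G$ there is a balancing function $g_h$ such that, in every dimension $n$, the design $(g_h,\mu_{h,1/16})$ accepts every proposal and has $\cE_n\ge h^2/(8e)$. If $h$ is drawn uniformly from $[1/(2G),1/G]$ at each iteration, the resulting randomised algorithm has spectral gap at least $c$, where $c>0$ depends on $V$ but not on $n$.
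\end{theorem}

The theorem applies to the logistic distribution, and to the hyperbolic distribution $\pi(x)\propto\exp\{-(\delta^2+x^2)^{1/2}\}$ used in \cite{lz,vlz}. It does not conflict with \eqref{eq:theta}, because $g_h$ changes with $h$ and $h$ does not tend to zero. We do not claim that $g_h$ is smooth.

\section{Optimal efficiency over the entire class}

\subsection{Symmetric targets with unbounded gradient}\label{sec:sharp}

\begin{ass}\label{ass}
The strictly convex function $V$ is even and belongs to $C^3(\R)$. As $x\to\infty$, we have $V'(x)\to\infty$ and $W(x)\log V'(x)=o(V'(x))$.
\end{ass}

This holds for every strictly convex even polynomial, and for $V(x)=(1+x^2)^{p/2}+\text{const}$ with $p>1$. For large $n$, define $L_n>0$ and $G_n$ by
\[
V(L_n)=\log n,\qquad G_n=V'(L_n).
\]
By Lemma \ref{lem:growth} below, $\|\nabla\log\pi_n(X)\|_\infty/G_n\to1$ in probability when $X\sim\pi_n$. Let
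\[
\kappa=\max_{u>0}\frac{u^2}{\cosh(u/2)}\approx4.258.
\]
The maximum is attained at the positive root $u_*\approx4.131$ of $u\tanh(u/2)=4$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass},
\[
\lim_{n\to\infty}G_n^2\,\cE_n^*=\kappa.
\]
There is a sequence of smooth three point designs with $\cE_n/\cE_n^*\to1$. Along every sequence of designs with $\cE_n/\cE_n^*\to1$, the acceptance rate tends to one.
\end{theorem}

The idea behind the upper bound is as follows. A design that is accepted reasonably often in dimension $n$ must nearly satisfy detailed balance wherever $\pi$ is well above $1/n$. So $k_r$ takes nearly the same values in the centre of the distribution as it does near $L_n$. Near $L_n$, the constraint \eqref{eq:budget} charges $\cosh(rG_n/2)$ for a jump whose reward is $r^2$. The best ratio of reward to charge is $\kappa/G_n^2$. It is reached by using steps of length $u_*/G_n$ and moving a fraction $1/\cosh(u_*/2)\approx0.2495$ of the coordinates.

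\begin{example}
For the standard Gaussian target, $G_n^2\sim2\log n$, so $\cE_n^*\sim\kappa/(2\log n)$ with $\kappa/2\approx2.129$. The fixed balancing function of Example \ref{ex:gauss} achieves more than $98\%$ of this in the limit. For $V(x)=(1+x^2)^{p/2}+\text{const}$ with $p>1$, we get $\cE_n^*\sim\kappa p^{-2}(\log n)^{-2+2/p}$.
\end{example}

\subsection{Mixing times}\label{sec:mixing}

Large jumps need not imply fast mixing. Here they do, from a warm start.

\begin{theorem}\label{thm:mixing}
Under Assumption \ref{ass} there is $c>0$, depending only on $V$, such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] There is a randomised algorithm whose kernel $P$ satisfies
\[
\|\nu P^T-\pi_n\|_{\rm TV}\le\sqrt M\,e^{-cT/G_n^2}+M(T+1)e^{-G_n}
\]
for all $T\ge0$, $M\ge1$ and probability measures $\nu\le M\pi_n$.
\item[(ii)] There is a probability measure $\nu\le4\pi_n$ such that the kernel $P$ of every randomised algorithm satisfies $\|\nu P^T-\pi_n\|_{\rm TV}>1/4$ for all $T<cG_n^2$.
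\end{enumerate}
\end{theorem}

For fixed $M\ge4$ and fixed accuracy at most $1/4$, the best mixing time therefore has order exactly $G_n^2$. For the Gaussian target this order is $\log n$.

\subsection{Asymmetric targets}\label{sec:asym}

\begin{theorem}\label{thm:asym}
Let $V\in C^5(\R)$ satisfy $V''>0$ and $V'(0)=0$, and suppose that $V$ is not even. There are $r_0>0$ and $C<\infty$, depending only on $V$, such that for every $n$ and every design,
\[
\E\big[(Y_1-X_1)^2\,1_{\{|Y_1-X_1|\le r_0\}}\,\alpha(X,Y)\big]\le Cn^{-1/3}.
\]
In particular, $\cE_n(g,\mu)\le Cn^{-1/3}$ whenever $\mu$ is supported in $[-r_0,r_0]$.
\end{theorem}

If $V$ also satisfies Assumption 1 of \cite{vlz}, then $\theta>0$ by Remark \ref{rem:sech}, and their Theorem 3 with Rademacher noise shows that this order is attained. The restriction on the jump length cannot be removed.

\begin{example}
Let $V(x)=x^2/2+(\sin x)/2+\text{const}$, which we do not recentre. It has no centre of symmetry, because $V'$ and $V'''$ have no common zero. Direct calculation gives
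\[
e_h(x)=\cos(x+h/2)\{\sin(h/2)-(h/2)\cos(h/2)\}.
\]
So $e_h\equiv0$ when $h\approx8.99$ is the least positive root of $\tan(h/2)=h/2$. Use \eqref{eq:ggauss} with $u=h(\sqrt{2\log n}+h+1)$ and $4w\cosh(u/2)=1$. Then $k_h=1$ wherever $h|V'|\le u$, so every proposal from a point with $\max_i|x_i|\le\sqrt{2\log n}$ is accepted. These points have probability tending to one, as $\pi$ is bounded by a multiple of the Gaussian density. Hence $\cE_n^*\ge2wh^2\{1-o(1)\}\ge\exp(-C\sqrt{\log n})$ for large $n$.
\end{example}

\section{Discussion}

For the symmetric targets considered here, optimising over the class does not commute with letting $n\to\infty$. If the limit is taken first and $\theta>0$, the balancing function matters only through $g''(1)$, and efficiency is limited by averages of derivatives of $V$. If the optimisation comes first, the balancing function is used across a whole interval, and efficiency is limited by the largest coordinate of the gradient.

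These results describe the limits of a class of algorithms. They are not a recommendation for sampling product distributions, which can be done one coordinate at a time. Outside the Gaussian case, \eqref{eq:H} uses detailed knowledge of $V$. The function \eqref{eq:ggauss} does not: on any Gaussian target with diagonal covariance, it accepts every move for which $h\|\nabla\log\pi_n\|_\infty\le u$ at both ends. We make no claims about dependent targets. We have also not determined $\cE_n^*$ for asymmetric targets when long jumps are allowed, nor whether Theorem \ref{thm:mixing}(i) can be strengthened to a bound on the spectral gap.

\appendix

\section{Proofs of the theorems}

The letters $c$ and $C$ denote positive constants that depend only on $V$ and may change from line to line. We write $L=L_n$ and $G=G_n$ when Assumption \ref{ass} is in force. For a given design and $r>0$, put
\[
D_r=\int(\sqrt{a_r}-\sqrt{b_r})^2dx,\qquad S_r=2\int\sqrt{a_rb_r}\,dx,\qquad N_r=\int(a_r+b_r)\,dx,
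\]
and let $D=\int_{(0,\infty)}D_r\,\mu(dr)$. We have $S_r+D_r=N_r$ and, by \eqref{eq:budget}, $\int_{(0,\infty)}N_r\,\mu(dr)\le1$. The proofs use Lemmas \ref{lem:hell}--\ref{lem:gap}, which are proved in Appendix \ref{app:tech}.

\subsection{Section \ref{sec:construction}}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Lemma \ref{lem:s} gives $|s_h|\le hG\le1$. With $w=1/16$ it follows that
\begin{equation}\label{eq:lazy}
2we^{s_h}\cosh(hV'/2)\le\frac e8\cosh(1/2)<\frac12.
\end{equation}
Proposition \ref{prop:design} therefore applies with $I=\R$, and every proposal is accepted. By \eqref{eq:moves}, each coordinate moves with probability at least $1/(8e)$. The bound on the spectral gap is Lemma \ref{lem:gap} with $I=\R$ and $h_0=1/G$.
\end{proof}

\subsection{Section \ref{sec:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: attainment.} Fix $\eta\in(0,1)$ and take
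\[
I=[-L-1,L+1],\qquad h=\frac{u_*}{V'(L+1)},\qquad 2w=\frac{1-\eta}{\cosh(u_*/2)}.
\]
By Lemmas \ref{lem:s} and \ref{lem:growth}, $h\sim u_*/G$ and $\sup_I|s_h|\le h^2W(L+1)/4\to0$. So for large $n$ we have $h\le1$, and Proposition \ref{prop:design} applies. By \eqref{eq:tail}, $X\in[-L,L]^n$ with probability at least $1-2/G$. For such $X$ the proposal is accepted, and its first coordinate moves with probability at least $2w\{1-o(1)\}$. Thus $G^2\cE_n\ge(1-\eta)\kappa-o(1)$.

The function $H$ used here is positive, continuous, even and constant outside a compact set, with $H(0)=1$. It is a uniform limit of infinitely differentiable functions with the same properties. For fixed $n$, $h$ and $w$,
\[
\cE_n=\sum_{z\in\{0,\pm h\}^n}z_1^2\int\min\big\{\pi_n(x)Q^{\otimes n}(x,\{x+z\}),\ \pi_n(x+z)Q^{\otimes n}(x+z,\{x\})\big\}\,dx,
\]
and this is continuous under such limits by dominated convergence. Letting $\eta\to0$ slowly with $n$, we obtain smooth designs with $\liminf G^2\cE_n\ge\kappa$.

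\emph{Step 2: reduction to a central interval.} Now consider any design with $\cE_n\ge G^{-2}$. Since $\kappa>1$, the other designs are irrelevant to the upper bound. All estimates below are uniform over the design and hold for large $n$. By Lemma \ref{lem:hell},
\begin{equation}\label{eq:ES}
\cE_n\le(1-D)^{n-1}S,\qquad S=\int_{(0,\infty)}r^2S_r\,\mu(dr)=\int(y-x)^2\sqrt{q(x,y)q(y,x)}\,d\lambda.
\end{equation}
Let $B\ge0$. By symmetry and the Cauchy--Schwarz inequality, the part of the last integral where $\max(|x|,|y|)>B$ is at most
\begin{equation}\label{eq:outer}
8\int_{|x|>B}x^2\sqrt{q(x,y)q(y,x)}\,d\lambda\le8\Big(\int_{|x|>B}x^4\pi(x)\,dx\Big)^{1/2}.
\end{equation}
Taking $B=0$ shows that $S\le C$. From now on let $B=\log G$. Then \eqref{eq:ES} gives $(1-D)^{n-1}\ge1/(CG^2)$, and so
\begin{equation}\label{eq:D}
nD\le3B.
\end{equation}
Since $V(x)/|x|\to\infty$, the right-hand side of \eqref{eq:outer} is $o(e^{-2B})=o(G^{-2})$. Therefore
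\begin{equation}\label{eq:central}
S=\int_{(0,2B]}K_r\,\mu(dr)+o(G^{-2}),\qquad K_r=2r^2\int_{-B}^{B-r}\sqrt{a_rb_r}\,dx.
\end{equation}

\emph{Step 3: comparing the centre with the tail.} Put
\[
\ell=L-B,\qquad J=[\ell-4B,\ell],\qquad G_-=V'(\ell-4B),\qquad W=W(L).
\]
Lemma \ref{lem:growth} gives $B=o(L)$, $G_-\sim G$ and $BW=o(G)$. Fix $r\in(0,2B]$ and let $f=(k_re^{-s_r})^{1/2}$. By \eqref{eq:ab} and \eqref{eq:cond},
\[
a_r(x)=c_r(x)f(x)^2,\qquad b_r(x)=c_r(x)f(x+r)^2.
\]
On $[-\ell,\ell]$ we have $|s_r|\le r^2W/4$ and $0\le V''\le W$. Taking the geometric mean of the two expressions in \eqref{eq:cond} gives
\begin{equation}\label{eq:cbounds}
e^{-r^2W/4}\le\frac{c_r(x)}{\sqrt{\pi(x)\pi(x+r)}}\le e^{r^2W/2}\qquad\text{if }x,x+r\in[-\ell,\ell].
\end{equation}
For $t\in[0,r)$ let $\Lambda_t=t+r\Z$, and define
\[
m(t)=\min_{y\in\Lambda_t\cap J}f(y)^2,\qquad \Delta(t)=\sum_{x\in\Lambda_t}c_r(x)\{f(x+r)-f(x)\}^2.
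\]
Note that $\int_0^r\Delta(t)\,dt=D_r$.

For large $n$ we have $V(\ell)-V(0)\ge\ell$, so convexity gives $V(x)\le V(\ell)-(\ell-|x|)$ on $[-\ell,\ell]$. Also $V(\ell)\le\log n-BG_-$. Using \eqref{eq:cbounds}, the arithmetic--geometric mean inequality and $(1-e^{-r})^{-1}\le1+1/r$, we get
\[
\sum_{x:\ x,x+r\in\Lambda_t\cap[-\ell,\ell]}\frac1{c_r(x)}
\le e^{B^2W}\sum_{x\in\Lambda_t\cap[-\ell,\ell]}e^{V(x)}
\le2(1+1/r)\,n\,e^{B^2W-BG_-}=:\rho_r.
\]
Let $x\in\Lambda_t\cap[-B,B]$, and sum the increments of $f$ from $x$ to a point attaining $m(t)$. The Cauchy--Schwarz inequality gives $f(x)\le\sqrt{m(t)}+\sqrt{\rho_r\Delta(t)}$. Hence, for any fixed $\eta>0$,
\[
f(x)^2\le(1+\eta)m(t)+(1+1/\eta)\rho_r\Delta(t).
\]
Since $\pi$ is unimodal, $\sum_{x\in\Lambda_t}\pi(x)\le1/r+\pi(0)$. By \eqref{eq:cbounds}, the sum of $c_r(x)$ over those $x\in\Lambda_t$ with $x,x+r\in[-B,B]$ is then at most $e^{r^2W/2}\{1/r+\pi(0)\}$. As $\sqrt{a_rb_r}(x)=c_r(x)f(x)f(x+r)$, integrating over $t$ yields
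\begin{equation}\label{eq:Kr}
K_r\le2r\{1+\pi(0)r\}e^{r^2W/2}\Big\{(1+\eta)\int_0^rm(t)\,dt+(1+1/\eta)\rho_rD_r\Big\}.
\end{equation}
By \eqref{eq:D}, the term containing $D_r$ contributes at most
\[
C(1+1/\eta)B^2e^{3B^2W-BG_-}\,nD\le C(1+1/\eta)B^3e^{-BG/2}=o(G^{-2})
\]
to the integral in \eqref{eq:central}.

\emph{Step 4: the constraint in the tail.} Define
\[
\beta_r=\frac1{4B}\int_J2\cosh\{rV'(y)/2\}\,k_r(y)\,dy.
\]
Averaging \eqref{eq:budget} over $J$ gives $\int_{(0,\infty)}\beta_r\,\mu(dr)\le1$. Each lattice $\Lambda_t$ has at least $4B/r-1$ points in $J$, and $V'\ge G_-$ on $J$. Hence
\[
\Big(\frac{4B}r-1\Big)\int_0^rm(t)\,dt\le\int_Jf^2\le e^{r^2W/4}\,\frac{2B\beta_r}{\cosh(rG_-/2)}.
\]
The term of \eqref{eq:Kr} containing $m$ is thus at most
\[
(1+\eta)\,\frac{r^2\beta_r}{\cosh(rG_-/2)}\cdot\frac{\{1+\pi(0)r\}e^{3r^2W/4}}{1-r/(4B)}.
\]
Because $r\le2B$, the last fraction is at most $\exp(\varepsilon_nrG_-)$, where
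\[
\varepsilon_n=\frac{\pi(0)+3BW/2+1/(2B)}{G_-}\longrightarrow0.
\]
Substituting into \eqref{eq:central} and writing $u=rG_-$, we obtain
\[
S\le\frac{1+\eta}{G_-^2}\,\sup_{u>0}\frac{u^2e^{\varepsilon_nu}}{\cosh(u/2)}+o(G^{-2})=\frac{(1+\eta)\kappa+o(1)}{G^2}.
\]
Since $\eta$ is arbitrary, \eqref{eq:ES} gives
\begin{equation}\label{eq:final}
G^2\cE_n\le(1-D)^{n-1}\{\kappa+o(1)\}.
\end{equation}
Together with Step 1, this proves the first two claims. If $\cE_n/\cE_n^*\to1$, then \eqref{eq:final} forces $nD\to0$, and the acceptance rate tends to one by Lemma \ref{lem:hell}.
\end{proof}

\subsection{Section \ref{sec:mixing}}

\begin{proof}[Proof of Theorem \ref{thm:mixing}]
(i) Let $h_0=1/V'(L+3)$. By Lemma \ref{lem:growth}, $h_0\sim1/G$, so $h_0\le1$ for large $n$. Choose a multiple $R$ of $h_0/8$ in $[L+2,L+3]$, and put $I=[-R,R]$. For $h\le h_0$ and $w=1/16$, the bound \eqref{eq:lazy} holds on $I$. Draw $h$ uniformly from $[h_0/2,h_0]$ and use the design of Proposition \ref{prop:design}. From every point of $A=[-L-1,L+1]^n$, the resulting kernel $P$ coincides with the kernel $\bar P$ of Lemma \ref{lem:gap}.

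By \eqref{eq:tail}, $\zeta:=\pi_n(A^c)\le e^{-G}/2$ for large $n$. We may assume $M\zeta\le1/2$, since otherwise the claim is trivial. Then $\nu'=\nu(\cdot\mid A)$ is within $M\zeta$ of $\nu$ in total variation, and $\nu'\le2M\pi_n$. As $P$ preserves $\pi_n$, the $P$-chain started from $\nu'$ leaves $A$ within $T$ steps with probability at most $2MT\zeta$. Until it does so, it can be coupled to agree with the $\bar P$-chain.

Since $\nu'\le2M\pi_I^{\otimes n}$, Lemma \ref{lem:gap} gives
\[
\|\nu'\bar P^T-\pi_I^{\otimes n}\|_{\rm TV}\le\sqrt M\,e^{-cT/G^2}.
\]
Finally, $\|\pi_I^{\otimes n}-\pi_n\|_{\rm TV}\le\zeta$. The three errors involving $\zeta$ add up to at most $2M(T+1)\zeta$, which proves (i).

(ii) Let $x_*>0$ be the upper quartile of $\pi$, and let $\nu=\pi_n(\cdot\mid x_1\ge x_*)$. Let $(X^{(t)})$ be the stationary chain with kernel $P$. The spectral theorem and the inequality $1-z^T\le T(1-z)$ on $[-1,1]$ give
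\[
\E(X^{(T)}_1-X_1^{(0)})^2\le T\,\E(X_1^{(1)}-X_1^{(0)})^2\le T\cE_n^*.
\]
If $\|\nu P^T-\pi_n\|_{\rm TV}\le1/4$, then the event $\{X_1^{(0)}\ge x_*,\ X_1^{(T)}\le0\}$ has probability at least $1/16$. Hence $T\ge x_*^2/(16\cE_n^*)$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

\subsection{Section \ref{sec:asym}}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
We show that there is $r_0\in(0,1]$ such that
\begin{equation}\label{eq:coercive}
r^6N_r\le CD_r\qquad\text{whenever }0<r\le r_0\text{ and }N_r<\infty.
\end{equation}
This suffices. Indeed $N_r<\infty$ for $\mu$-almost every $r>0$, so H\"older's inequality gives
\[
\int_{(0,r_0]}r^2S_r\,\mu(dr)\le\Big(\int_{(0,r_0]}r^6N_r\,\mu(dr)\Big)^{1/3}\le CD^{1/3}.
\]
The theorem then follows from Lemma \ref{lem:hell}, because $D^{1/3}(1-D)^{n-1}\le Cn^{-1/3}$.

\emph{Step 1: a test function.} Let $\xi$ be the inverse of $V'$. It is defined on an interval $(-v_-,v_+)$, and we put $v=\min(v_-,v_+)\in(0,\infty]$. Suppose that $\xi'$ were even on $(-v,v)$. Then $\xi$ would be odd there, so it would be unbounded at both ends of this interval. This forces $v_-=v_+$ and makes $V$ even, a contradiction. Hence $V''\circ\xi=1/\xi'$ is not even on $(-v,v)$, and there is an odd $\chi\in C_c^\infty(-v,v)$ with
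\[
\gamma:=\int\chi(u)V''(\xi(u))\,du\ne0.
\]
For $r\le1$ define
\[
\psi_r(x)=\chi(V'(x))V''(x)e^{-r^2V''(x)/12}.
\]
These functions are bounded in $C^3$ and supported in a fixed interval $I=[-R,R]$, where we take $R\ge2$. The substitution $u=V'(x)$ gives $\int\psi_r=-\gamma r^2/12+O(r^4)$. The Fourier transform of $\psi_r$ at frequency $\omega$ is $O(|\omega|^{-3})$, so Poisson summation gives, uniformly in $x$,
\begin{equation}\label{eq:poisson}
r\sum_{j\in\Z}\psi_r(x+jr)=-\frac{\gamma r^2}{12}+O(r^3).
\end{equation}

Fix $r$ with $N_r<\infty$ and put $F=k_re^{r^2V''/12}$. This function is non-negative and locally integrable. Since $k_r\circ\xi$ is even on $(-v,v)$ and $\chi$ is odd,
\begin{equation}\label{eq:orth}
\int F\psi_r\,dx=\int k_r(\xi(u))\chi(u)\,du=0.
\end{equation}

\emph{Step 2: the flow in $I$.} Let $\Gamma=\int|a_r-b_r|\,dx$. The Cauchy--Schwarz inequality gives $\Gamma\le\sqrt{2N_rD_r}$. By \eqref{eq:peano},
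\[
e_r(x)+\frac{r^2}{12}\{V''(x+r)-V''(x)\}=O(r^4)\qquad\text{uniformly on }I.
\]
Let $p_r=\pi e^{-rV'/2-r^2V''/12}$, which is bounded below on $I$ uniformly in $r\le1$. For $x\in I$ we then have $a_r(x)=p_r(x)F(x)$ and $b_r(x)=p_r(x)F(x+r)e^{O(r^4)}$. Consequently
\[
\Delta:=\int_I|F(x+r)-F(x)|\,dx\le C(\Gamma+r^4N_r).
\]
Let $\bar F(x)$ be the minimum of $F$ on $(x+r\Z)\cap I$. This function is non-negative and $r$-periodic; let $m$ be its mean over a period. On $I$, the difference $F-\bar F$ is non-negative and at most the sum of the absolute increments of $F$ along $(x+r\Z)\cap I$. Each such set has at most $C/r$ points, so $\int_I(F-\bar F)\le C\Delta/r$. Now \eqref{eq:poisson} and \eqref{eq:orth} give, for small $r$,
\[
cr^2m\le\Big|\int\bar F\psi_r\Big|=\Big|\int_I(F-\bar F)\psi_r\Big|\le C\Delta/r.
\]
It follows that
\begin{equation}\label{eq:inI}
\int_IF\le Cm+C\Delta/r\le C(r^{-3}\Gamma+rN_r).
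\end{equation}

\emph{Step 3: the flow outside $I$.} Let $U(x)=a_r(x)+b_r(x-r)$. Then $\int U=N_r$, and $U\le CF$ on $I$. By \eqref{eq:ab}, $b_r(x-r)-a_r(x)=U(x)\tanh\{rV'(x)/2\}$. With $\tau(x)=\max\{-1,\min(1,x)\}$, we obtain
\[
\Gamma\ge\int\tau\,(b_r-a_r)=\int\tau\,U\tanh(rV'/2)+\int\{\tau(x-r)-\tau(x)\}\,b_r(x-r)\,dx.
\]
The first integrand on the right is non-negative, and is at least $crU$ outside $I$. The second vanishes outside $I$, and is at least $-rU$ on $I$. Hence $N_r\le C(\Gamma/r+\int_IF)$.

Combining this with \eqref{eq:inI} gives $N_r\le C(r^{-3}\Gamma+rN_r)$. If $r_0$ is small enough, the last term can be absorbed into the left-hand side. Thus $r^3N_r\le C\sqrt{N_rD_r}$, which is \eqref{eq:coercive}.
\end{proof}

\section{Technical results}\label{app:tech}

\begin{lemma}\label{lem:hell}
For every design and every Borel set $A\subset(0,\infty)$,
\[
\E\big[(Y_1-X_1)^2\,1_{\{|Y_1-X_1|\in A\}}\,\alpha(X,Y)\big]\le(1-D)^{n-1}\int_Ar^2S_r\,\mu(dr).
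\]
Moreover, $\E\alpha(X,Y)\ge1-\sqrt{2nD}$.
\end{lemma}

\begin{proof}
Write $\tilde q(x,y)=q(y,x)$. Both $q$ and $\tilde q$ are probability densities with respect to $\lambda$, and
\[
\int\sqrt{q\tilde q}\,d\lambda=1-\frac12\int(\sqrt q-\sqrt{\tilde q})^2d\lambda=1-D.
\]
Accepted pairs have density $\min(q^{\otimes n},\tilde q^{\otimes n})\le(\sqrt{q\tilde q})^{\otimes n}$ with respect to $\lambda^{\otimes n}$. Integrating one coordinate at a time proves the first claim. The rejection rate is the total variation distance between $q^{\otimes n}$ and $\tilde q^{\otimes n}$. By the Cauchy--Schwarz inequality, this is at most $\{1-(1-D)^{2n}\}^{1/2}\le\sqrt{2nD}$.
\end{proof}

\begin{lemma}\label{lem:growth}
Under Assumption \ref{ass}, $G\to\infty$ and $\log G=o(L)$. For each fixed $a>0$, we have $V'(L+t)/G\to1$ uniformly over $|t|\le a\log G$. Furthermore $W(L+1)\log G=o(G)$, and
\begin{equation}\label{eq:tail}
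n\,\pi(\{|x|>L+t\})\le2e^{-tG}/G\qquad\text{for }t\ge0.
\end{equation}
Finally, $\max_i|V'(X_i)|/G\to1$ in probability when $X\sim\pi_n$.
\end{lemma}

\begin{proof}
Clearly $L\to\infty$, and so $G\to\infty$. Since $0\le V''\le W$, the derivative of $(\log V')^2$ tends to zero at $+\infty$. Thus $(\log G)^2=o(L)$. It also follows that, uniformly over $|t|\le a\log G$,
\[
\{\log V'(L+t)\}^2-(\log G)^2=o(\log G).
\]
Dividing by $\log V'(L+t)+\log G\ge\log G$ shows that $V'(L+t)/G\to1$. The bound on $W(L+1)$ now follows from Assumption \ref{ass}.

Convexity gives $\pi(L+s)\le e^{-sG}/n$ for $s\ge0$, which proves \eqref{eq:tail}. It also gives $\pi(L-s)\ge e^{sV'(L-1)}/n$ for $0\le s\le1$, so $n\pi([L-1,L])\to\infty$. Hence $\max_i|X_i|\in[L-1,L]$ with probability tending to one, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $V$ be even and $h_0>0$. Let $I$ be either $\R$ or $[-R,R]$, where $R\ge h_0$ is a multiple of $h_0/8$. Suppose that $h_0|V'|\le1$ on $I$, and write $\pi_I=\pi(\cdot\mid I)$. Let $\bar P_h$ be the kernel on $I$ that makes the moves \eqref{eq:moves} with $w=1/16$ when they end in $I$, and otherwise stays put. Let $\bar P$ be the average of $\bar P_h^{\otimes n}$ over $h$ uniform on $[h_0/2,h_0]$. Then $\bar P$ is self-adjoint and positive semidefinite on $L^2(\pi_I^{\otimes n})$. Its spectral gap is at least $ch_0^2$, where $c>0$ depends only on $V$.
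\end{lemma}

\begin{proof}
Each $\bar P_h$ is $\pi_I$-reversible by \eqref{eq:cond}. On $I$ we have $|s_h|\le1$, so by \eqref{eq:lazy} it holds with probability at least $1/2$. It is therefore positive semidefinite, and so is $\bar P$.

Suppose first that $n=1$. Put $d=h_0/8$, and note that $d\le C$ because $h_0V'(h_0)\le1$. Every permitted move has probability at least $e^{-3/2}/16$. The Dirichlet form of $\bar P$ thus satisfies
\[
\mathcal D(f)\ge\frac cd\iint_{x,y\in I,\ 4d\le y-x\le8d}\pi_I(x)\{f(y)-f(x)\}^2\,dx\,dy.
\]
Divide $I$ into cells $I_i=[(i-1)d,id]$, of which there are at least $16$. Let $p_i=\pi_I(I_i)$, and let $f_i$ and $v_i$ be the mean and variance of $f$ under $\pi(\cdot\mid I_i)$. Put $A_{ij}=v_i+v_j+(f_i-f_j)^2$. This is the mean squared difference of $f$ at independent points drawn from cells $i$ and $j$. Within $I$, the density $\pi$ changes by a factor of at most $e$ over a distance $8d$. Hence
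\[
\mathcal D(f)\ge c\sum_{j-i\in\{5,6\}}p_iA_{ij}.
\]
For adjacent cells $i$ and $i+1$, at least one $j\in\{i+6,i-5\}$ indexes a cell, and then $A_{i,i+1}\le2A_{ij}+2A_{j,i+1}$. The masses of these cells are comparable, so
\begin{equation}\label{eq:cells}
\mathcal D(f)\ge c\sum_ip_iA_{i,i+1}\ge c\sum_ip_iv_i+c\sum_ip_i(f_{i+1}-f_i)^2.
\end{equation}

We now use the standard argument for Cheeger's inequality. For $x\ge0$, convexity gives $\pi([x,\infty))/\pi(x)\le1/\{2\pi(0)\}$, and the left tail is symmetric. So the total mass of the cells separated from $I_1$ by the point $id$ is at most $Cp_i/d$. With $\varphi_i=f_i-f_1$, it follows that
\[
\sum_ip_i\varphi_i^2\le\frac Cd\sum_ip_i|\varphi_{i+1}^2-\varphi_i^2|
\le\frac Cd\Big(\sum_ip_i(f_{i+1}-f_i)^2\Big)^{1/2}\Big(\sum_ip_i\varphi_i^2\Big)^{1/2}.
\]
Together with \eqref{eq:cells}, this gives
\[
\operatorname{Var}_{\pi_I}f\le\sum_ip_iv_i+\sum_ip_i\varphi_i^2\le Cd^{-2}\mathcal D(f),
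\]
which is the claim for $n=1$.

For general $n$, decompose the mean-zero functions into the orthogonal subspaces indexed by non-empty sets $A\subset\{1,\dots,n\}$. The subspace for $A$ consists of the functions that depend only on the coordinates in $A$ and have mean zero in each of them. The operators $\bar P_h^{(i)}$, which apply $\bar P_h$ to coordinate $i$, preserve these subspaces. For fixed $h$ they are commuting positive semidefinite contractions. So if $f$ lies in the subspace for $A$ and $i\in A$, then
\[
\langle f,\bar P_h^{\otimes n}f\rangle\le\langle f,\bar P_h^{(i)}f\rangle.
\]
Averaging over $h$ and using the case $n=1$ gives $\langle f,\bar Pf\rangle\le(1-ch_0^2)\|f\|^2$.
\end{proof}

\end{document}
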